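# A high-resolution data-rate theorem for linear systems with input delay and state/input quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information about the plant state and about the actuator state is needed to stabilize a linear system with input delay $D$, up to a remainder that vanishes for fine input quantizers. The input quantizer has range-to-error ratio $e^L$, its zoom has a fixed dwell time, and its error is known only through its bound. The two states are encoded separately, and rates are time averages. For every stabilizable plant with eigenvalues $\lambda_i$, the minimal rates are $\sum_i(\operatorname{Re}\lambda_i)^+$ for the plant state and $\sum_i(\operatorname{Re}\lambda_i-L/D)^+$ for the actuator state, within $O(\ln L/L)$ uniformly in $D$. The lower bounds hold for all causal encoders and controllers. The upper bounds are attained by a switched predictor-feedback law that is globally asymptotically stabilizing in the supremum norm. We also treat several point sensors on the delay line, in the limit of long delays and fine quantizers, with exactly measured plant state and bounded initial conditions. There we obtain a condition that is necessary for all plants and sufficient when the unstable modes share one growth rate. When the zoom may only decrease, we obtain a necessary and sufficient condition for all plants.

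## 1 Introduction

Predictor feedback compensates an input delay by using both the plant state and the infinite-dimensional actuator state [1, 6, 11]. If the actuator applies its commands exactly, the controller can reconstruct the second from memory. Otherwise, an actuation error travels along the delay line for $D$ time units before any plant measurement reveals it, and by then its effect on the predicted state has grown exponentially. A digital implementation therefore raises a basic question: when must the actuator state be measured, and at what data rate?

Koudohode and Bekiaris-Liberis [8] combine predictor feedback with the zooming quantizers of [3]. They treat either quantized plant and actuator states or a quantized input. Their conditions are sufficient ones, require a range-to-error ratio exponential in $D$, and use the whole actuator state at every instant. Related designs for nonlinear and PDE systems appear in [2, 9, 10, 20]. The classical data-rate theorem [15, 19] gives the threshold $\sum_i(\operatorname{Re}\lambda_i)^+$. Bounded delays do not change such thresholds, even with several sensors [14]; see [21] for a recent design with disturbances. Uncertain plants are studied in [13, 17]. Closest to our question are [18], which quantifies the value of side information about an uncertain actuator gain for scalar delay-free plants, and [16], which studies how delay and data rate limit disturbance rejection for scalar plants. We are not aware of an earlier lower bound on the data rate of the actuator state.

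In this paper, state and input quantization act together. As in the analysis of [8], and as in the sector-bound approach [4], only a bound on the input error is known. With $L$ the logarithm of the input quantizer's range-to-error ratio, we prove that the minimal average rates of two separate encoders are

$$R_X=\sum_i(\operatorname{Re}\lambda_i)^+,\qquad R_u=\sum_i\Big(\operatorname{Re}\lambda_i-\frac LD\Big)^+,$$

up to $O(\ln L/L)$. Thus a mode requires actuator-state information when its growth over one delay exceeds the resolution of the input, and it requires only the excess. For long delays the total rate is, to leading order, twice the classical one. The optimal design zooms in rapidly, waits for the delay line to empty, and zooms out again. We show that a zoom that only decreases once the control is switched on, as in [8], needs a strictly larger rate in the high-resolution limit whenever $R_u>0$.

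The lower bound uses a product of the norms of the modal components of the predictor state. Over one delay, the controller can choose among only as many input signals as there are messages. Each such signal is either too weak to reduce a given mode, or strong enough that its own error spreads that mode out. A negative-moment estimate turns this alternative into a rate bound that holds for any adaptive zoom. The design combines two known ideas, act-and-wait control [5] and the encoding of a sum through residues [7].

Section 2 presents the problem and the control design. Section 3 proves the data-rate theorem, and Section 4 extends it to point sensors. Section 5 gives examples and Section 6 concludes.

*Notation:* We write $y^+=\max\{y,0\}$. Rates are in nats per unit time. For bounded measurable $u$ on $[0,D]$, we set $\|u\|_\infty=\sup_x|u(x)|$ and $\|(X,u)\|=|X|+\|u\|_\infty$. With $\lambda_1,\dots,\lambda_n$ the eigenvalues of $A$, repeated according to multiplicity, we define

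$$H(\theta)=\sum_{i=1}^n(\operatorname{Re}\lambda_i-\theta)^+ .$$

In Sections 2 and 3, the constants in $O(\cdot)$ depend only on $(A,B)$.

## 2 Problem Formulation and Control Design

### 2.1 Linear Systems With Input Delay & Input Quantization

We consider the system

$$\dot X(t)=AX(t)+Bu(0,t),\qquad u_t(x,t)=u_x(x,t),\qquad u(D,t)=U(t)+d(t), \tag{1}$$

where $X\in\mathbb R^n$, $x\in[0,D]$, $U$ is the scalar command, and $d$ is the error of the input quantizer. The pair $(A,B)$ is stabilizable and, to avoid a trivial case, $A$ is not Hurwitz. The initial actuator state $u_0$ is bounded and measurable.

We take the dwell time of the zoom as the unit of time. On $[k,k+1)$ the zoom has a constant value $\mu_k\ge0$, and

$$|U(t)|\le M\mu_k,\qquad d(t)=\Delta\mu_k\,e(t),\qquad |e(t)|\le1. \tag{2}$$

Here $M>\Delta>0$ are the range and the error bound of the quantizer, and $e$ is an arbitrary measurable signal. The value $\mu_k=0$ switches the actuator off. We set

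$$L=\ln\frac M\Delta,\qquad \varepsilon=e^{-L},\qquad m_k=M\mu_k .$$

Relation (2) is the error bound $\bar{\rm P}1$ of [8]. It matters that $e$ is unknown: if the controller could compute $d$, it would have no need to measure the actuator state.

Let $\Pi$ be the spectral projection of $A$ onto the subspace $E$ associated with the eigenvalues of nonnegative real part. Write $E=\bigoplus_gE_g$, where $E_g$ has dimension $n_g$ and collects the eigenvalues of real part $\alpha_g\ge0$. Let $\alpha=\max_g\alpha_g$. On $E$ we use the maximum norm in a basis adapted to this decomposition, and $y_g$ denotes the component of $y$ in $E_g$. There is a function $\kappa(t)=c_\kappa(1+t)^n$, with $c_\kappa\ge1$, such that

$$|e^{At}y|\le\kappa(|t|)\,e^{\alpha_gt}|y|,\qquad y\in E_g,\ t\in\mathbb R. \tag{3}$$

The predictor state is

$$P(t)=\Pi X(t+D)=\Pi\Big(e^{AD}X(t)+\int_0^De^{A(D-y)}Bu(y,t)\,dy\Big).$$

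Let $F=e^A|_E$, $\varphi=|F|\ge1$, and $P_k=P(k)$. Then

$$P_{k+1}=FP_k+v_k+w_k,\qquad v_k=\mathcal B\,U(k+\cdot),\quad w_k=\mathcal B\,d(k+\cdot), \tag{4}$$

where $\mathcal Bf=\int_0^1\Pi e^{A(1-s)}Bf(s)\,ds$. The pair $(A|_E,\Pi B)$ is controllable, so $\mathcal B$ has a linear right inverse $\mathcal B^\dagger$, for instance the minimum-energy input. We fix $b\ge1$ such that

$$|\mathcal Bf|\le b\sup|f|,\qquad \sup|\mathcal B^\dagger y|\le b|y|. \tag{5}$$

In particular, $|v_k|\le bm_k$ and $|w_k|\le b\varepsilon m_k$. Conversely, the controller can produce any $v_k$ with $|v_k|\le m_k/b$, and the error can produce any $w_k$ with $|w_k|\le\varepsilon m_k/b$.

### 2.2 Properties of the State Quantizers

At each integer time $k$, two encoders send one symbol each.

* The *plant encoder* sends one of $N_k^X$ symbols, as a function of $X$ on $[0,k]$.
* The *actuator encoder* sends one of $N_k^u$ symbols, as a function of the past actuator state, that is, of $u_0$ and of $u(D,s)$ for $s<k$.

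The controller chooses $\mu_k$, and $U$ on $[k,k+1)$, from the symbols received up to time $k$. These maps are measurable and otherwise arbitrary. Together they form a *scheme*. As in [15], the alphabet sizes are fixed in advance and may vary with $k$. The rates are

$$R_X=\limsup_{K\to\infty}\frac1K\sum_{k<K}\ln N_k^X,\qquad R_u=\limsup_{K\to\infty}\frac1K\sum_{k<K}\ln N_k^u .$$

Although the encoders are discontinuous, each initial condition and each $e$ give a unique solution. It is obtained one unit interval at a time, by characteristics and variation of constants. A scheme is *stabilizing* if there are $\sigma>0$ and $\gamma\in\mathcal K_\infty$ such that, for all initial conditions and all $e$,

$$\|(X(t),u(t))\|\le\gamma\big(\|(X_0,u_0)\|\big)\,e^{-\sigma t},\qquad t\ge0. \tag{6}$$

### 2.3 Predictor-Feedback Law Using Finite-Rate Measurements

The design parameters are

$$\beta=4b^2\varphi\varepsilon,\qquad W=\Big\lceil\max\Big\{D,\frac L{\alpha+1}\Big\}\Big\rceil,\qquad J=\Big\lceil\frac{(4\alpha+2)W}L\Big\rceil,\qquad T=J+W. \tag{7}$$

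If $L$ exceeds a constant that depends only on $(A,B)$, then $\beta\le e^{-L/2}\le\frac12$, $J\le W$, and $8\kappa(2W)\le e^W$. Consequently,

$$\beta^J\le e^{-(2\alpha+1)W}\le\frac{e^{-\alpha T}}{8\kappa(T)}. \tag{8}$$

The law operates in cycles that start at the times $a_i=W+iT$. A cycle has $J$ active steps followed by $W$ steps with the actuator off. Since $W\ge D$, the delay line is empty at the start $a$ of each cycle, and the plant encoder knows $P_a=\Pi e^{AD}X(a)$.

**One cycle.** Suppose that both encoders and the controller know a number $\rho$ with $|P_a|\le\rho$. Define

$$\rho_j=\beta^j\rho,\qquad f_g=\frac{\rho\,e^{-\alpha_gT}}{8\kappa(T)},\qquad j_g=\min\{j:\rho_j\le f_g\}. \tag{9}$$

By (8), $1\le j_g\le J$. The component in $E_g$ is controlled only during the steps $j<j_g$.

At time $a$, the plant encoder quantizes each coordinate of $P_{a,g}$ uniformly on $[-\rho,\rho]$ with $\lceil\rho/f_g\rceil$ cells. The controller obtains $\hat P$ with $|\hat P|\le\rho$ and $|P_{a,g}-\hat P_g|\le f_g$. Set

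$$Z_j=\int_a^{a+j}\Pi e^{A(a+j-s)}Bu(D,s)\,ds,\qquad Y_j=F^j\hat P+Z_j. \tag{10}$$

The actuator encoder knows $Z_j$ at time $a+j$, but it does not know $\hat P$. For each $g$ with $1\le j<j_g$ and each coordinate $z$ of $Z_{j,g}$, it sends

$$\Big\lfloor\frac z{\eta_{j,g}}\Big\rfloor\ \bmod\ \Big(\Big\lceil\frac{2\rho_j}{\eta_{j,g}}\Big\rceil+1\Big),\qquad \eta_{j,g}=\frac{\max\{\rho_{j+1},f_g\}}{2\varphi}. \tag{11}$$

If $|Y_{j,g}|\le\rho_j$, the controller knows an interval of length $2\rho_j$ that contains $z$. The residue (11) then determines $\lfloor z/\eta_{j,g}\rfloor$, and hence an estimate $\hat Y_{j,g}$ within $\eta_{j,g}$ of $Y_{j,g}$. We put $\hat Y_0=Y_0=\hat P$, and $\hat Y_{j,g}=0$ for $j\ge j_g$. The control law is

$$U(a+j+\cdot)=-\mathcal B^\dagger F\hat Y_j,\qquad m_{a+j}=\begin{cases}2b\varphi\rho_j,&0\le j<J,\\ 0,&J\le j<T.\end{cases} \tag{12}$$

The next cycle uses $\rho/2$ in place of $\rho$. The alphabet sizes do not depend on $\rho$, so they are periodic.

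**Finding the first value of $\rho$.** The actuator is initially off, and it stays off if $P_W=0$. Otherwise, let $\Lambda=4\varphi^{2T}$ and let $p$ be the integer with $\Lambda^{p-1}<|P_W|\le\Lambda^p$. The plant encoder sends "wait" at the times $a_i$ with $i<|p|$, and the sign of $p$ at time $a_{|p|}$, zero counting as positive. This needs three symbols, and its alphabet at these times has at least eight.

For one time unit the controller then applies the marker $U=\pm\Lambda^p$, with the sign of $p$ and with $M\mu=\Lambda^p$. It stays off for the rest of that cycle. Since $\Delta<M$, the actuator encoder reads $p$ from the time and the sign of the marker. Regular cycles start at $a_{|p|+1}$ with

$$\rho=(1+2b)\,\varphi^{(|p|+1)T}\Lambda^p, \tag{13}$$

which bounds $|P_{a_{|p|+1}}|$ by (4) and (5).

The saving in rate comes from the first step of each cycle. It reduces the state by a factor of order $e^{-L}$ without any actuator symbol, because the delay line is known to be empty.

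## 3 Minimal Data Rates Under State and Input Quantization

**Theorem 1.** *Consider system (1), (2), with $(A,B)$ stabilizable and with the encoders of Section 2.2. There are constants $c$ and $L_0$, depending only on $(A,B)$, such that the following hold for all $D>0$ and $L\ge L_0$.*

*(a) Every stabilizing scheme satisfies*

$$R_X\ge H(0),\qquad R_u\ge H\Big(\frac LD\Big)-c\,\frac{\ln L}L. \tag{14}$$

*The second bound holds even if the controller and the actuator encoder measure $X$ exactly.*

*(b) The scheme of Section 2.3 is stabilizing, with $\gamma(r)$ a multiple of $\max\{r^{1/2},r^{3/2}\}$, and*

$$R_X\le H(0)+c\,\frac{\ln L}L,\qquad R_u\le H\Big(\frac LD\Big)+c\,\frac{\ln L}L. \tag{15}$$

*(c) Let $\alpha>0$. If $\alpha D\le L-c\ln L$, that scheme uses no actuator symbols. If $\alpha D\ge L+c\ln L$, every stabilizing scheme has $R_u>0$.*

The function $\gamma$ and the exponent $\sigma$ in (b) depend on $D$ and $L$. The proof uses two lemmas. Lemma 1 analyzes one cycle of the design. Lemma 2 gives a lower bound for an arbitrary scheme, and is stated for several encoders so that it also serves in Section 4.

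**Lemma 1.** *Let $L$ be large enough for (8) and $\beta\le\frac12$. If $|P_a|\le\rho$ at the start of a cycle, then all residues are decoded correctly, the command satisfies (2), and $|P_{a+T}|\le\rho/2$. During the cycle, the plant and actuator encoders send at most*

$$TH(0)+O(\ln T)\qquad\text{and}\qquad\sum_gn_g(\alpha_gT-L)^++O(J+\ln T) \tag{16}$$

*nats, respectively.*

*Proof.* By (4), (10) and (12),

$$Y_{j+1}=F(Y_j-\hat Y_j)+w_{a+j},\qquad |w_{a+j}|\le2b^2\varphi\varepsilon\rho_j=\tfrac12\rho_{j+1}. \tag{17}$$

We show by induction that $|Y_{j,g}|\le\max\{\rho_j,f_g\}$ for $j\le j_g$. This holds at $j=0$. If it holds at some $j<j_g$, then $|Y_{j,g}|\le\rho_j$. The decoding is therefore correct, and $|Y_{j,g}-\hat Y_{j,g}|\le\eta_{j,g}$. By (17),

$$|Y_{j+1,g}|\le\varphi\eta_{j,g}+\tfrac12\rho_{j+1}\le\max\{\rho_{j+1},f_g\}.$$

Moreover, $\eta_{j,g}\le\rho_j$ gives $|\hat Y_j|\le2\rho_j$. Hence $|U|\le2b\varphi\rho_j$ in the active steps, as (2) requires. In the other steps $\hat Y_j=0$.

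From step $j_g$ on, the component $Y_{j,g}$ is driven only by the errors. It starts with norm at most $f_g$, and the norms of the remaining errors sum to at most $f_g$. By (3),

$$|Y_{T,g}|\le2\kappa(T)e^{\alpha_gT}f_g=\rho/4 .$$

Since $P_{a+T}=F^T(P_a-\hat P)+Y_T$, we obtain $|P_{a+T}|\le\rho/8+\rho/4\le\rho/2$.

The plant encoder sends $\sum_gn_g\ln\lceil8\kappa(T)e^{\alpha_gT}\rceil$ nats, which gives the first bound in (16). The modulus in (11) is at most $6\varphi\rho_j/\max\{\rho_{j+1},f_g\}$. The logarithms of these bounds telescope over $1\le j<j_g$, so one coordinate of $E_g$ costs at most

$$J\ln(6\varphi)+\Big(\ln\frac{\rho_1}{f_g}\Big)^+,\qquad\text{where}\quad\ln\frac{\rho_1}{f_g}=\alpha_gT-L+\ln\big(32b^2\varphi\,\kappa(T)\big). \tag{18}$$

Summing over the coordinates gives the second bound. ∎

In the next lemma, $T$ is a free window length.

**Lemma 2.** *Let $L\ge2$. Suppose that the controller measures $X$ exactly and receives symbols from $q$ encoders, with alphabet sizes $N_k^j$, finite rates $R_j$, and lags $D_j\ge0$. The symbol of encoder $j$ at time $k$ may depend on the initial condition, on $X$ over $[0,k]$, and on $u(D,s)$ for $s<k-D_j$. Fix an initial condition with $P_{0,g}\ne0$ for all $g$. If its solution is bounded for every $e$, then for every integer $T$ with $1\le T\le D+1$,*

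$$\sum_{j=1}^qR_j\,(T-D_j)^+\ \ge\ \Big(1-\frac1L\Big)\sum_gn_g(\alpha_gT-L)^+-c_1\ln(LT), \tag{19}$$

*where $c_1$ depends only on $(A,B)$.*

*Proof.* Let $\mathcal G=\{g:\alpha_gT>L\}$, which we may assume is nonempty. Write $\kappa=\kappa(T)$ and define

$$\Phi(y)=\prod_{g\in\mathcal G}|y_g|^{n_g},\qquad s=1-\frac1L,\qquad\Gamma=4b^2T\kappa^3 .$$

Let $\omega_0,\omega_1,\dots$ be independent and uniformly distributed on the unit cube of $E$. Choose $e(k+\cdot)=\mathcal B^\dagger\omega_k/b$. This is admissible by (5), and it gives $w_k=\varepsilon m_k\omega_k/b$.

*Step 1: few inputs are available in a window.* Fix an integer $a$ and condition on $\omega_0,\dots,\omega_{a-1}$. Assume $\Phi(P_a)>0$. Since $T-1\le D$, the plant state up to time $a+T-1$ is already determined. So is every symbol of encoder $j$ sent at a time $k\le a+D_j$. Hence the sequence $(m_k,v_k)_{a\le k<a+T}$ belongs to a list, determined by the conditioning, with at most

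$$K_a=\prod_{j=1}^q\ \prod_{a+D_j<k<a+T}N_k^j$$

entries. For each entry, regarded as a fixed sequence, define

$$Q=F^TP_a+\sum_{k=a}^{a+T-1}F^{a+T-1-k}\Big(v_k+\frac{\varepsilon m_k}b\,\omega_k\Big). \tag{20}$$

The true state $P_{a+T}$ is one of these random vectors.

*Step 2: no fixed input is likely to make a mode small.* Fix an entry and $g\in\mathcal G$. Put

$$r_g=e^{\alpha_gT}|P_{a,g}|,\qquad z_g=\max_{a\le k<a+T}e^{\alpha_g(a+T-1-k)}m_k,\qquad V_g=\Big(\frac{\Gamma|Q_g|}{\varepsilon r_g}\Big)^{n_g}.$$

We claim that

$$\mathbb P(V_g\le y)\le y,\qquad 0<y<1. \tag{21}$$

Suppose first that $z_g\le r_g/(4bT\kappa^2)$. By (3) and $|v_k+w_k|\le2bm_k$,

$$|Q_g|\ge\frac{r_g}\kappa-2bT\kappa z_g\ge\frac{r_g}{2\kappa}.$$

Thus $V_g\ge1$, and (21) holds.

Otherwise, take an index $k$ that attains $z_g$, and condition also on all $\omega_i$ with $i\ne k$. Apply $F^{-(a+T-1-k)}$ to (20). By (3), the event $|Q_g|\le\zeta$ confines $\omega_{k,g}$ to a cube of half-side at most

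$$\frac{b\kappa\zeta}{\varepsilon z_g}\le\frac{\Gamma\zeta}{\varepsilon r_g}.$$

Its probability is therefore at most $(\Gamma\zeta/(\varepsilon r_g))^{n_g}$, which is (21).

*Step 3: a negative moment.* By (21), $\mathbb E\,V_g^{-s}\le1/(1-s)=L$. For a fixed entry, the variables $V_g$ depend on disjoint sets of coordinates of the $\omega_k$, so they are independent. Also,

$$\Phi(Q)=\Phi(P_a)\prod_{g\in\mathcal G}\big(e^{\alpha_gT-L}/\Gamma\big)^{n_g}V_g .$$

We bound $\Phi(P_{a+T})^{-s}$ by the sum of $\Phi(Q)^{-s}$ over the list, and obtain

$$\mathbb E\big[\Phi(P_{a+T})^{-s}\,\big|\,\omega_0,\dots,\omega_{a-1}\big]\le K_a\,e^{-\Psi}\,\Phi(P_a)^{-s}, \tag{22}$$

where

$$\Psi=s\sum_{g\in\mathcal G}n_g(\alpha_gT-L)-n\ln(L\Gamma).$$

The same argument on a shorter window starting at $0$, with the same $\mathcal G$, shows that $\mathbb E\,\Phi(P_a)^{-s}<\infty$ for $0\le a<T$. In particular, $\Phi(P_a)>0$ almost surely for every $a$.

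*Step 4: averaging over the position of the windows.* Suppose that $\sum_jR_j(T-D_j)^+<\Psi'<\Psi$. Each $N_k^j$ occurs in at most $(T-D_j)^+$ of the products $K_a$. Hence, for all large integers $I$,

$$\sum_{a<IT}\ln K_a\le IT\Psi'.$$

Some offset $o_I\in\{0,\dots,T-1\}$ therefore satisfies $\sum_{i<I}\ln K_{o_I+iT}\le I\Psi'$. Iterating (22) gives

$$\mathbb E\,\Phi(P_{o_I+IT})^{-s}\le Ce^{-I(\Psi-\Psi')},$$

with $C$ independent of $I$. The right-hand side is summable, so $\Phi(P_{o_I+IT})\to\infty$ almost surely. This contradicts boundedness. Thus $\sum_jR_j(T-D_j)^+\ge\Psi$. Since $\ln\Gamma=O(1+\ln T)$, (19) follows. ∎

The proof shows that the bound does not rest on exceptional errors. When (19) fails, independent random errors make the solution unbounded with probability one.

*Proof of Theorem 1.* (a) Take $e=0$ and $u_0=0$, and let $X_0$ range over the unit ball of $\bigoplus_{\alpha_g>0}E_g$. The actuator symbols are then functions of earlier commands. By induction, the input on $[0,K)$ is determined by the plant symbols alone, so it takes at most $\prod_{k<K}N_k^X$ values. For one such input, the initial states with $|X(K)|\le\gamma(1)$ form a set of volume at most $Ce^{-KH(0)}$, with $C$ independent of $K$. These sets cover the ball, so $R_X\ge H(0)$. This is the usual volume argument [15, 19].

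For the second bound, apply Lemma 2 with $q=1$, $D_1=0$ and $T=\lceil D\rceil$. Since $H(L/T)\ge H(L/D)$,

$$R_u\ge H\Big(\frac LD\Big)-\frac{H(0)}L-c_1\frac{\ln(LT)}T .$$

There is nothing to prove if $H(L/D)=0$. Otherwise $T>L/\alpha$, and the last term is $O(\ln L/L)$.

(b) Let $T$ be as in (7). Then $T\ge L/(\alpha+1)$ and $J=O(T/L)$, so $(J+\ln T)/T=O(\ln L/L)$. Also, $T\le\max\{D,L/(\alpha+1)\}+J+1$ gives

$$(\alpha_gT-L)^+\le(\alpha_gD-L)^++\alpha(J+1).$$

Dividing (16) by $T\ge D$ proves (15).

To prove (6), let $r=\|(X_0,u_0)\|$, and let $C$ denote constants independent of the initial condition and of $e$. On $[0,W]$, both the state and $P$ are bounded by $Cr$. If $P_W=0$, then $\Pi X$ and $u$ vanish from time $W$ on. Otherwise, let $\rho$ be given by (13). Between the times $W$ and $a_{|p|+1}$, both $|P(t)|$ and $|u(D,t)|$ are at most $C\rho$. Afterwards Lemma 1 applies to every cycle. Hence, for all $i\ge0$,

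$$|P(t)|+|u(D,t)|\le C\,2^{|p|}\rho\,2^{-i},\qquad t\in[a_i,a_{i+1}).$$

By the choice of $\Lambda$, and since $\Lambda^p<\Lambda|P_W|\le Cr$,

$$2^{|p|}\rho=(1+2b)\varphi^T\Lambda^{p+|p|/2}\le C\max\{r^{1/2},r^{3/2}\}.$$

For $t\ge D$ we have $\Pi X(t)=P(t-D)$ and $u(x,t)=u(D,t+x-D)$, so (6) holds for $\Pi X$ and $u$. The component $(I-\Pi)X$ obeys a Hurwitz system driven by $u(0,t)$. It satisfies the same estimate, with a smaller $\sigma$ if necessary.

(c) If $\alpha D\le L-c\ln L$, then $T=O(L)$ and $J=O(1)$ in (7). For $c$ and $L_0$ large, (18) gives $\rho_1\le f_g$ for every $g$. Thus $j_g=1$ and no residue is sent. If $\alpha D\ge L+c\ln L$, then (19) with $T=\lceil D\rceil$ gives

$$R_uT\ge\tfrac12(\alpha T-L)-c_1\ln(LT),$$

which is positive for $c$ and $L_0$ large. ∎

## 4 Extension to Point Sensors on the Delay Line

We now replace the actuator encoder by $q$ encoders. The $j$-th observes only the past of $u(x_j,\cdot)$, so it sees an actuation error with lag $D_j=D-x_j$. The controller measures $X$ exactly. In this section a scheme is called stabilizing if $\|(X(t),u(t))\|\le Ce^{-\sigma t}$ for some $C,\sigma>0$, all $e$, and all initial conditions of norm at most one.

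Fix $0\le\delta_1<\dots<\delta_q<\delta$, and let $D=\delta S$ and $D_j=\delta_jS$, where $S$ is a large parameter. We call $(R_1,\dots,R_q)$ *attainable* if, along some sequence $S\to\infty$, there are stabilizing schemes with $L/S\to1$ whose rates have upper limits at most $R_1,\dots,R_q$. Constants in $O(\cdot)$ may now depend on these fixed data.

**Theorem 2.** *Let $(A,B)$ be stabilizable. Every attainable rate vector satisfies*

$$\sum_{j=1}^qR_j\,(t-\delta_j)^+\ \ge\ \sum_{i=1}^n(t\operatorname{Re}\lambda_i-1)^+\qquad\text{for all }0\le t\le\delta. \tag{23}$$

*If all eigenvalues of $A$ in the closed right half-plane have the same real part $\alpha>0$, then (23) is also sufficient.*

For a single growth rate, the proof shows what (23) means: the growth rate times the *mean* lag of the information used must not exceed $L$. This has the form of Little's law [12], with $L$ as the amount of information per mode that can be in transit.

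We call a scheme *monotone* if its zoom is zero up to some time, and positive and nonincreasing afterwards. The input in [8] is likewise off at first and is then applied with a nonincreasing zoom. For such schemes the bound on the mean lag becomes a deadline for every symbol.

**Theorem 3.** *Let $(A,B)$ be stabilizable. A rate vector is attainable by monotone schemes if and only if*

$$\sum_{j:\ \delta_j\le t}R_j\ \ge\sum_{i:\ \operatorname{Re}\lambda_i\ge1/t}\operatorname{Re}\lambda_i\qquad\text{for all }0<t<\delta. \tag{24}$$

Both constructions below keep the actuator off until time $\lceil D\rceil$, when the controller knows $P$ exactly. In describing them we take this time as the origin, and define $Z_k$ as in (10) with $a=0$. The controller then knows $P_k-Z_k=F^kP_0$, and encoder $j$ knows $Z_k$ by time $k+D_j$. We take $L=(1+\xi)S$ with $\xi>0$ fixed, and let $\xi$ tend to zero slowly at the end.

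*Proof of Theorem 2.* For necessity, apply Lemma 2 with $T=\lceil tS\rceil$, divide by $S$, and let $S\to\infty$.

For sufficiency, let $\nu=\dim E$, and regard the plant measurement as sensor $q+1$, with $\delta_{q+1}=\delta$. Define shares by

$$\pi_j=\min\Big\{\frac{R_j}{\nu\alpha},\ 1-\sum_{i<j}\pi_i\Big\}\quad(j\le q),\qquad\pi_{q+1}=1-\sum_{j\le q}\pi_j,$$

and let $\bar\delta=\sum_j\pi_j\delta_j$. Let $l$ be the last index with $\pi_l>0$. Then $\pi_j=R_j/(\nu\alpha)$ for $j<l$, and (23) at $t=\delta_l$ gives $\delta_l-\bar\delta\ge\delta_l-1/\alpha$. Hence $\bar\delta\le1/\alpha$. Set

$$W_j=\big\lceil(\delta_j+1/\alpha-\bar\delta)S\big\rceil\ge\delta_jS .$$

The scheme runs in stages. Sensors are assigned to stages by a fixed sequence in which index $j$ has limiting frequency $\pi_j$. At the start $a$ of a stage, $|P_a|\le\rho$ for a prescheduled number $\rho$, and the controller has an estimate $\hat P_a$ with error at most $\beta\rho/(2\varphi)$. It applies $v_a=-F\hat P_a$ with $m_a=2b\varphi\rho$. As in (17), $|P_{a+1}|\le\beta\rho$.

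If the stage belongs to sensor $j$, the actuator is then off for $W_j$ steps. At the end of the stage,

$$|P|\le\rho':=\kappa(W_j)e^{\alpha W_j}\beta\rho .$$

By then sensor $j$ has seen all nonzero input, so it knows the current value of $Z$. If $j\le q$, it sends residues as in (11) with step $\beta\rho'/(2\varphi)$, at a cost of at most $\nu L+O(1)$ nats. If $j=q+1$, the controller knows $P$ exactly. In both cases the next stage can start with $\rho'$.

The mean length of a stage is $S/\alpha+O(1)$. The mean of $\ln(\rho'/\rho)$ is $S-L+O(\ln S)$, which is negative for large $S$. Hence $\rho$, and with it the state, decays exponentially. The rate of encoder $j$ has upper limit at most $(1+\xi)\pi_j\nu\alpha\le(1+\xi)R_j$. ∎

*Proof of Theorem 3.* Throughout, $\ell=\lceil\sqrt S\rceil$.

*Necessity.* Fix $t\in(0,\delta)$ and let $\mathcal G=\{g:\alpha_g\ge1/t\}$, which we may assume is nonempty. Choose $t'\in(t,\delta)$ such that no $\delta_j$ lies in $(t,t']$, and put $T=\lceil t'S\rceil$. For large $S$, the plant and all sensors with $\delta_j>t$ have lag at least $T$.

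Fix an initial condition with $P_{0,g}\ne0$ for $g\in\mathcal G$. The zoom must become positive at some time $k_0$, and $k_0$ does not depend on $e$. Since $P$ is bounded and the zoom is nonincreasing from $k_0$ on,

$$P_{k,g}=-\sum_{i\ge k}F^{k-1-i}(v_i+w_i)_g,\qquad\text{so}\qquad|P_{k,g}|\le Cm_k\quad(k\ge k_0,\ g\in\mathcal G). \tag{25}$$

Here and below, $C$ is independent of $S$.

At the times $a=k_0+i\ell$, let the error produce $w_a=\varepsilon m_a\omega_i/b$, with $\omega_i$ in the unit cube of $\bigoplus_{g\in\mathcal G}E_g$. Let it vanish at all other times. By (4),

$$w_a=-FP_a-\sum_{k=a}^{a+T-1}F^{a-k}v_k+F^{1-T}P_{a+T}-\sum_{0<h\ell<T}F^{-h\ell}w_{a+h\ell}.$$

We bound the last two terms using (3), (25) and the monotonicity of the zoom. It follows that $P_a$, $m_a$ and $v_a,\dots,v_{a+T-1}$ determine $\omega_{i,g}$ up to an error of at most

$$C\kappa(T)e^{L-\alpha_gT}+C\kappa(\ell)e^{-\alpha_g\ell}\le2C\kappa(\ell)e^{-\alpha_g\ell}.$$

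The last inequality holds for large $S$, because $\alpha_gT-L\ge(t'/t-1-o(1))S$.

Now restrict $\omega_{i,g}$ to a grid of spacing $5C\kappa(\ell)e^{-\alpha_g\ell}$. The same data then determine $\omega_i$ exactly, and $\omega_i$ has at least $\exp\big(\ell\sum_{g\in\mathcal G}n_g\alpha_g-O(\ln\ell)\big)$ possible values.

The values $\omega_0,\dots,\omega_{i-1}$ determine $P_a$ and $m_a$. They also determine everything that the plant and the sensors with $\delta_j>t$ report before time $a+T$. By induction on $i$, the symbols sent before time $k_0+i\ell+T$ by the sensors with $\delta_j\le t$ determine $\omega_0,\dots,\omega_i$. Counting and letting $i\to\infty$ shows that the total rate of these sensors is at least $\sum_{g\in\mathcal G}n_g\alpha_g-O(\ln\ell/\ell)$. This gives (24).

*Sufficiency.* Call $g$ fast if $\alpha_g\delta>1$. Take the fast groups in decreasing order of $\alpha_g$, and assign to each a total rate $n_g\alpha_g$ from the sensors with $\delta_j\le1/\alpha_g$. These sets of sensors are nested, so (24) guarantees that no $R_j$ is exceeded.

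Set $T_g=\lceil S/\alpha_g\rceil$ for fast groups and $T_g=\lceil D\rceil$ for the others. In both cases $T_g\le D+1$ and $\alpha_gT_g\le S+\alpha$. Use the zoom $m_k=m_0\,2^{-k/(D+1+\ell)}$, where $m_0\ge b\varphi|P_0|$ for all initial conditions considered.

For a fast group, the controller learns $Z_{i\ell,g}$ within $\varepsilon m_{i\ell}$ at time $i\ell+T_g$, as follows. From the previous estimate and its own commands, it already knows this vector within

$$2(1+b\ell)\,\kappa(\ell)\,e^{\alpha_g\ell}\,\varepsilon m_{i\ell}.$$

Residues with step $\varepsilon m_{i\ell}$ therefore take $n_g\alpha_g\ell+O(\ln\ell)$ nats. Every sensor assigned to $g$ can compute them in time, and these sensors split the binary digits in proportion to the assigned rates. The rate of sensor $j$ is thus at most $R_j+O(\ln\ell/\ell)$. For the other groups, the plant measurement gives $P_{k-T_g,g}$ exactly at time $k$.

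Propagating these estimates by (4), the controller obtains $\hat P_k$ with

$$|P_{k,g}-\hat P_{k,g}|\le2\big(1+b(T_g+\ell)\big)\,\kappa(T_g+\ell)\,e^{\alpha_g(T_g+\ell)-L}\,m_k\le e^{-\xi S/2}m_k$$

for large $S$. It applies $v_k=-F\hat P_k$, which is admissible at $k=0$ by the choice of $m_0$. Then

$$|P_{k+1}|\le(\varphi e^{-\xi S/2}+b\varepsilon)\,m_k .$$

For large $S$ this implies $|v_{k+1}|\le m_{k+1}/b$, so (2) holds at every step. The state decays exponentially with $m_k$. ∎

## 5 Examples

The values in this section are the leading-order terms given by the theorems. We do not claim that the remainders are small at any particular finite $L$.

The plant simulated in [8] is

$$A=\begin{bmatrix}-1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},$$

with a single unstable eigenvalue, equal to one. Theorem 1 gives $R_X=1$ and $R_u=(1-L/D)^+$.

Take $D=2L$ and one point sensor with lag $\delta_1L$. By Theorem 2, the required rate is $1/(2-\delta_1)$ for $\delta_1\le1$. It grows from $1/2$ at the inlet to $1$ at the middle of the line. Beyond the middle, no rate is sufficient. By Theorem 3, a monotone scheme needs rate $1$ even at the inlet.

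For a plant with unstable eigenvalues $1,2,3$, we have $R_X=6$. The table compares the actuator-state rate of Theorem 1 with that of Theorem 3 for one sensor at the inlet.

| $L/D$ | Optimal zoom: $\sum_i(\lambda_i-L/D)^+$ | Monotone zoom: $\sum_{\lambda_i>L/D}\lambda_i$ |
|---|---|---|
| 3.5 | 0 | 0 |
| 2.5 | 0.5 | 3 |
| 1.5 | 2 | 5 |
| 0.5 | 4.5 | 6 |

A monotone zoom pays the full growth rate of a mode as soon as that mode crosses the level $L/D$. Emptying the delay line periodically saves $L/D$ for each such mode, and Theorem 1 shows that no scheme saves more.

## 6 Conclusions and Future Work

We have found, up to $O(\ln L/L)$, the minimal average rates at which separate encoders must describe the plant and actuator states of a linear system with input delay and an input error known only through its bound. For point sensors, in the limit of long delays and fine quantizers, we have characterized the attainable rates for all plants under a monotone zoom, and for a single growth rate under an arbitrary zoom.

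We do not know whether (23) is sufficient for several growth rates, where a common zoom couples the modes. The design of Section 2.3 transmits in bursts, and the threshold for alphabets of constant size remains open. The exact rates at a fixed coarse resolution and the nonlinear case are also open.
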